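# Quantum CVaR Subgradients from a Noisy Oracle: The Cost of Noise Does Not Grow with the Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantum algorithms for Conditional Value-at-Risk (CVaR) need long coherent sequences of calls to a scenario oracle. If each call has noise of strength $\gamma$, the usual remedy is to keep every run shorter than $1/\gamma$. For $d$ assets this loses the advantage over Monte Carlo once $\gamma$ exceeds about $1/d$. We show that the loss is avoidable when the algorithm's own memory is ideal. For tail probability $\beta$ and any known noise channel, a CVaR subgradient can be estimated to accuracy $\epsilon$ with

$$\widetilde O\left(\frac1{\sqrt\beta}\min\left\{\frac{\sqrt d}{\epsilon},\frac1{\epsilon^2}\right\}+\frac{\gamma}{\beta\epsilon^2}\right)$$

calls. A matching lower bound holds for depolarizing noise. Noise therefore adds $\gamma$ times the Monte Carlo cost, in every dimension. Unknown, time-varying noise is tolerated at no extra cost up to strength $\epsilon\sqrt\beta$, within logarithmic factors, and beyond that level the problem is unsolvable. For known noise, a fixed confidence level and $d\le\epsilon^{-2}$, we also show that CVaR minimization has worst-case complexity $\widetilde\Theta(\sqrt d/\epsilon+\gamma/\epsilon^2)$. The estimator runs coherently through many undetected faults and cancels their bias without exponential sampling overhead.

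## 1 Introduction

CVaR is the expected loss over the worst $\beta=1-\alpha$ fraction of scenarios. It is convex in the portfolio weights, and its subgradients are tail averages of the asset losses [1]. Monte Carlo needs about $1/(\beta\epsilon^2)$ samples to estimate such an average.

Amplitude estimation reduces this cost [2]. Skarlatos and Konofaos [3] proposed a quantum CVaR subgradient oracle and placed it inside projected subgradient descent. The complexity of estimating a single CVaR value is $\widetilde\Theta(1/(\epsilon\sqrt\beta))$ [4]. For vector means, methods based on Jordan's gradient algorithm [5] reach $\widetilde O(\sqrt d/\epsilon)$ [6, 7], and they speed up stochastic convex optimization [8]. All these results assume a perfect oracle. The first open problem in [3] is what remains under noise.

For one number the answer is understood. Depolarizing noise changes $1/\epsilon$ into $1/\epsilon+\gamma/\epsilon^2$ [9, 10], in agreement with the limits of noisy metrology [11, 12]. Search behaves similarly [13, 14]. For a vector, one can treat the coordinates separately, or in groups small enough that a run is likely to be fault-free. At fixed $\beta$ this gives a noise term $\gamma d/\epsilon^2$. One can instead apply probabilistic error cancellation [15] to a whole run of $T$ calls, at a sampling overhead of $e^{\Theta(\gamma T)}$. We know of no better bound in the literature.

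This paper shows that the correct noise term is $\gamma/(\beta\epsilon^2)$, with no factor $d$. Jordan's method accumulates the mean as the momentum of a pointer register. A fault does not destroy that momentum. It adds a bounded kick to each coordinate. We make the kicks average to zero, so that $F$ faults shift each coordinate by about $\sqrt F$.

Two constructions achieve this. The first is an exact echo circuit, which lowers the overhead of cancelling errors in a reflection from $1+O(\gamma)$ to $1+O(\gamma/m)$ using $3m$ calls. The second is a reversed cycle, which applies the negative signs of error cancellation to the pointer as they occur. The signs of different cycles are then never multiplied together.

Several ingredients are borrowed. The pointer and its ideal phase circuit follow [5, 6], and signed decompositions come from [15]. Partial swaps, including reversal of their angle to simulate a negative coefficient, come from [16, 17]. For minimization we use purification by symmetrization [18, 19], anchored gradients [20], the nonnegativity of Bregman divergences as exploited in [21], and strongly log-concave exponential weights as in [22]. The lower bounds use the channel-dilation method of [11, 12] and a Hadamard encoding as in [23].

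## 2 Main Propositions

Scenarios are strings $\omega\in\{0,1\}^n$ with known returns $r(\omega)\in\mathbb R^d$ and unknown probabilities $p_\omega$. A unitary $U$ prepares

$$U|0\rangle=|\psi\rangle=\sum_\omega\sqrt{p_\omega}\,|\omega\rangle .$$

Write $\mathcal U$ for its channel. A *call* to $U^{\pm1}$ applies to an $n$-qubit register some channel $\mathcal E$ satisfying

$$\|\mathcal E-\mathcal N\circ\mathcal U^{\pm1}\|_\diamond\le\eta,\qquad \|\mathcal N-\mathrm{id}\|_\diamond\le\gamma\le\tfrac12 .$$

The channel $\mathcal N$ is known. The channels $\mathcal E$ are unknown and may differ from call to call, but they are fixed before the algorithm starts. Faults are not flagged. All other operations are ideal, as in [12–14], and only calls are counted. *Depolarizing noise* replaces the register by the maximally mixed state with probability $\gamma/2$.

Throughout, $\beta\le1/2$, and $\epsilon$ is below a small absolute constant. Algorithms must succeed with probability $2/3$. The norm $\|\cdot\|$ on $\mathbb R^d$ is either $\ell_2$ or $\ell_\infty$, and the same norm is used for inputs and errors. Define

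$$Q(b)=\frac1{\sqrt b}\min\left\{\frac{\sqrt d}{\epsilon},\frac1{\epsilon^2}\right\}+\frac{\gamma}{b\epsilon^2}.$$

The symbols $\widetilde O$ and $\operatorname{polylog}$ refer to logarithms of $d$, $1/\epsilon$ and $1/b$ or $1/\beta$. In Proposition 2 they also include $\log N$, where $N$ is the number of distinct values of the portfolio loss. Definitions and cited tools are in Appendix A, and proofs are in Appendix B.

**Proposition 1 (Mean estimation from a noisy oracle).** *Let $v(\omega)\in[0,1]$ and $Y(\omega)\in\mathbb R^d$ be known functions with $\|Y\|\le1$. Suppose that $\mathbb Ev\le b$ for a known $b\le1$, and that $\eta\le\epsilon\sqrt b/\operatorname{polylog}$. Then $\mathbb E[vY]$ can be estimated within $b\epsilon$ using $\widetilde O(Q(b))$ calls.*

The proof is in Appendix B.2.

**Proposition 2 (Noisy query complexity of CVaR subgradients).** *Let $d\ge2$ and $\|r\|\le1$. Consider estimating the subgradient $g(w)$ of Appendix A within $\epsilon$.*

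1. *For every $\mathcal N$, if $\eta\le\epsilon\sqrt\beta/\operatorname{polylog}$, then $\widetilde O(Q(\beta))$ calls suffice.*
2. *For depolarizing noise, $\Omega(Q(\beta))$ calls are necessary, even if $\eta=0$.*
3. *For every $\mathcal N$, if $\eta\ge C\epsilon\sqrt\beta$, then no number of calls suffices. Here $C$ is an absolute constant.*

The proof is in Appendix B.3. Simply summing the errors of all calls would require $\eta\lesssim\epsilon\sqrt{\beta/d}$ when $d\le\epsilon^{-2}$. Part 1 thus gains a factor $\sqrt d$ in tolerance even if nothing is known about the noise.

**Proposition 3 (Noisy query complexity of CVaR minimization).** *Let $d\ge2$, $\|r\|_\infty\le1$ and $\eta=0$. For every $\mathcal N$, an $\epsilon$-optimal long-only portfolio can be found with*

$$\widetilde O\left(\frac{\sqrt d}{\beta\epsilon}+\frac{\gamma}{\beta\epsilon^2}\right)$$

*calls. For depolarizing noise, $\Omega(Q(\beta))$ calls are necessary.*

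The proof is in Appendix B.4. These bounds match up to logarithms when $\beta$ is fixed and $d\le\epsilon^{-2}$. They also match for every $\beta$ when $\epsilon\le\gamma/\sqrt d$. For $d\le\epsilon^{-2}$ in general, their first terms differ by a factor $\beta^{-1/2}$.

## 3 Noise-Tolerant CVaR Gradient Oracle

We build a short circuit that writes the tail mean into a phase, and then repeat it coherently many times. Below, $c$ and $C$ are positive absolute constants that may change between uses.

### 3.1 Signed Implementations

A *signed implementation* of a channel $\mathcal T$ is a list of noisy circuits $\mathcal C_i$ and known real numbers $c_i$ with $\sum_i c_i=1$. Its *weight* is $\Gamma=\sum_i|c_i|$. Its *defect* is $\|\sum_i c_i\mathcal C_i-\mathcal T\|_\diamond$.

To sample it, choose $i$ with probability $|c_i|/\Gamma$ and record the sign $s$ of $c_i$. Then

$$\Gamma\,\mathbb Es=1,\qquad \Pr[s=-1]=\tfrac12(1-1/\Gamma).$$

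When independently sampled implementations are composed, signs and weights multiply. By telescoping, the total defect is at most the total weight times the sum of the defects.

### 3.2 Phase Gates by Echo

A *phase gate* is a unitary $\exp(\mathrm i\varphi\,\Pi\otimes|\psi\rangle\langle\psi|)$, where $|\varphi|\le\pi$ and $\Pi$ is a known projector on other qubits. We implement it on a data register by calling the oracle only on a helper register. The *echo* with angle $\vartheta$ is the following circuit.

1. Prepare $|\psi\rangle$ in the helper.
2. Apply $\exp(\mathrm i\vartheta\,\Pi\otimes\mathrm{SWAP})$ to the data and the helper.
3. Apply $U(2|0\rangle\langle0|-I)U^\dagger$ to the helper.
4. Repeat step 2 and discard the helper.

With an ideal oracle this is exactly the phase gate with $\varphi=2\vartheta$. A sequence of small echoes gives the following lemma, proved in Appendix B.1.

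**Lemma 1.** *For every integer $m\ge1$, a phase gate has a signed implementation with $3m$ calls, weight at most $e^{C\gamma/m}$ and defect at most $C\eta$.*

*Consequently, a circuit that prepares $\psi$ once and uses $q\ge1$ phase gates has a gate-by-gate signed implementation with $O(q+\gamma q^2)$ calls and weight $1+O(\min\{1,\gamma q\})$. Its defects sum to $O(\eta q)$. The schedule of calls does not depend on the sampled circuit.*

### 3.3 Tail Weight and Controlled Payloads

Let $v,Y,b$ be as in Proposition 1, with $\|Y\|_\infty\le1$. Put

$$\mu=\frac{\mathbb E[vY]}{4b},\qquad \varepsilon_0=(\epsilon/d)^C,$$

and note that $\|\mu\|_\infty\le1/4$.

Choose one-qubit states with $|\langle v_\omega|0\rangle|^2=v(\omega)/4$. Apply uniform amplification (Fact 2) with factor $b^{-1/2}$ to the state $|\psi\rangle|0\rangle$ and the projector $\sum_\omega|\omega\rangle\langle\omega|\otimes|v_\omega\rangle\langle v_\omega|$. This gives a circuit $V$ and known, mutually orthogonal projectors $P_\omega$. After $V$, outcome $P_\omega$ has probability

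$$(1+O(\varepsilon_0))\,\frac{p_\omega v(\omega)}{4b}.\tag{1}$$

Let $[x]$ denote $x$ clipped to $[-1/2,1/2]$. For $u\in\mathbb R^d$, use one more qubit to define

$$G(u)=\sum_\omega\arcsin\big([\langle u,Y(\omega)\rangle]\big)\,P_\omega\otimes\sigma_y,\qquad W(u)=V^\dagger\sigma_xe^{-\mathrm iG(u)}V.$$

The expectation of $W(u)$ in $|\psi\rangle|0\cdots0\rangle$ is real and equals

$$\frac{\mathbb E\big[v\,[\langle u,Y\rangle]\big]}{4b}+O(\varepsilon_0).\tag{2}$$

Fact 3 converts this number into a phase. We call the resulting circuit a *cycle*. It prepares $\psi$ once and uses $q=\widetilde O(b^{-1/2})$ phase gates.

The cycle depends on $u$ only through $\ell=O(\log(1/\varepsilon_0))$ *couplings* $e^{\mathrm iG_l(u)}$. Each $G_l$ is $\pm G$, possibly controlled by a qubit. For each $l$, the operators $G_l(u)$ commute with one another, and

$$\|G_l(u+he_j)-G_l(u)\|\le2|h|.\tag{3}$$

### 3.4 Accumulating the Phase through Faults

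The pointer holds $u$. It starts in the uniform superposition over a centered grid with $M$ points per coordinate and spacing $1/K$. The integers $K$ and $M$ are chosen in Appendix B.2.

We perform $K$ rounds. In each round we sample a signed implementation of the cycle from Lemma 1 and run it on fresh work qubits, with the couplings controlled by the pointer. The sampled sign determines how the couplings are applied.

* If $s=+1$, all couplings are applied as they stand.
* If $s=-1$, we run a *reversed cycle*. Choose $\tau$ uniformly from $\{1,\dots,\ell\}$ and replace $G_l$ by $c_lG_l$, where

$$c_l=\begin{cases}1,&l<\tau,\\-(2\ell-l),&l=\tau,\\0,&l>\tau.\end{cases}\tag{4}$$

The work qubits and the sign are then discarded. Each $c_l$ has mean $-1$, and every nonzero coupling is preceded by exactly the same operations as in the forward cycle. These two properties reverse the mean momentum transfer, whatever the faults have done.

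After $K$ rounds we measure each pointer coordinate in the Fourier basis. The outcomes $\hat\theta_j\in(-\pi,\pi]$ estimate $\mu_j/\Gamma$, where $\Gamma=O(1)$ is the weight of a single cycle.

### 3.5 Estimating the VaR Threshold

List the distinct losses of $w$ as $z_1>\dots>z_N$. For $t\in[0,N]$, define

$$v_t(\omega)=\min\{1,(t-i+1)_+\}\quad\text{when scenario }\omega\text{ has loss }z_i.$$

These weights increase with $t$, and their mass $\mathbb Ev_t$ is 1-Lipschitz in $t$. We find a weight of mass close to $\beta$ by bisection. Fractional weights handle atoms, so no density assumption is needed.

### 3.6 Putting It Together

The oracle finds $t$ as above, estimates $\mathbb E[-v_tr]$ by Proposition 1, and divides by $\beta$.

**Remarks on implementability.** The pointer needs $\widetilde O(d)$ ideal qubits, and the other registers need $2n+O(1)$. No controlled calls are used. For Pauli noise, the corrections in Lemma 1 can be taken to be random Pauli gates. For a general $\mathcal N$ we do not bound their gate cost. Minimization also uses an ideal reservoir of scenario registers and classical computation of log-concave means.

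## 4 Future Work

**Minimization deep in the tail.** We have not closed the factor $\beta^{-1/2}$ in Proposition 3, nor determined its sharp tolerance to unknown noise.

**Noise in the pointer.** Our analysis protects against faults in the oracle. It would be useful to know how much protection the pointer itself requires.

**Noncommuting observables.** The reversed cycle uses the commutativity of the operators $G(u)$. Removing this requirement would extend the result to the setting of [7].

## Appendix A: Preliminaries

**CVaR and its subgradient.** The loss of a portfolio $w$ is $L(w)=-w^\top r$. By [1],

$$\mathrm{CVaR}_\alpha(w)=\min_z\big\{z+\beta^{-1}\mathbb E(L(w)-z)_+\big\}.$$

Let $v^\star$ be a weight $v_t$ from Section 3.5 with mass exactly $\beta$. Then

$$g(w)=-\beta^{-1}\mathbb E[v^\star r]$$

is a subgradient. It equals the conditional expectation used in [3] when the event $\{L(w)\ge\mathrm{VaR}_\alpha(w)\}$ has probability $\beta$.

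**Success probability.** Repeat an estimator and select an output that is close to a majority of the outputs. This reduces the failure probability exponentially and at most triples the error. We use this without further comment.

**Fact 1** (the dual program for the diamond norm [24]). If two channels have diamond distance at most $\gamma$, their difference equals $\frac\gamma2(\mathcal A-\mathcal B)$ for some channels $\mathcal A,\mathcal B$.

**Fact 2** ([25, Theorem 30]). Let $\chi$ be a unit vector and $P$ a known projector, and let $t\ge1$ satisfy $t\|P\chi\|\le1/2$. There is a circuit $V$ of known gates and $O(t\log(t/\varepsilon_0))$ controlled phase gates about $\chi$ such that

$$(P\otimes|0\rangle\langle0|)V|\chi\rangle|0\rangle=t'P|\chi\rangle|0\rangle,\qquad |t'/t-1|\le\varepsilon_0.$$

**Fact 3** ([25, Theorem 58], for a $1\times1$ block). Suppose that $W$ is unitary and $x=\langle\chi|W|\chi\rangle$ is real. A circuit with $O(\log(1/\varepsilon_0))$ uses of controlled $W^{\pm1}$ and controlled phase gates about $\chi$ maps $|\chi\rangle|0\rangle$ to within $\varepsilon_0$ of $e^{\mathrm ix}|\chi\rangle|0\rangle$. Its other gates do not depend on $W$ or $\chi$.

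**Fact 4** ([26, 27]). Let $y$ have density proportional to $e^{-\Phi-f}$ on a convex set, with $f$ convex and $\nabla^2\Phi$ positive definite. Then $\zeta=\langle\xi,y-\mathbb Ey\rangle$ is log-concave, and its standard deviation $\sigma$ satisfies

$$\sigma^2\le\mathbb E\,\xi^\top(\nabla^2\Phi)^{-1}\xi.$$

If $\sigma>0$, then also $\mathbb E\zeta_+\ge c\sigma$ and $\mathbb Ee^{c|\zeta|/\sigma}\le2$.

## Appendix B: Proofs of the Main Propositions

### B.1 Proof of Lemma 1

**Step 1: A single call.** By Fact 1, $\mathrm{id}-\mathcal N=\frac\gamma2(\mathcal A-\mathcal B)$. Hence

$$\mathcal N^{-1}=\sum_{k\ge0}(\gamma/2)^k(\mathcal A-\mathcal B)^k .$$

Expanding the powers gives a signed combination of known channels. Applying it after a call implements $\mathcal U^{\pm1}$ with weight $(1-\gamma)^{-1}$ and defect at most $2\eta$.

**Step 2: The ideal echo.** On the kernel of $\Pi$ the echo does nothing. On the range of $\Pi$, the state $|\psi\rangle|\psi\rangle$ acquires the phase $e^{2\mathrm i\vartheta}$. For $\phi\perp\psi$, the first partial swap and the reflection send $|\phi\rangle|\psi\rangle$ to

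$$\cos\vartheta\,|\phi\rangle|\psi\rangle-\mathrm i\sin\vartheta\,|\psi\rangle|\phi\rangle .$$

The second partial swap restores $|\phi\rangle|\psi\rangle$. The ideal echo is therefore the phase gate with angle $2\vartheta$. Denote its channel by $\mathcal T(\vartheta)$.

**Step 3: The noisy echo.** Use Step 1 for each of the three calls. The weight is $\Gamma_0=(1-\gamma)^{-3}=1+2a$, where $a\le C\gamma$. Grouping the circuits by sign gives implementable channels $\mathcal C_\pm(\vartheta)$ with

$$(1+a)\mathcal C_+(\vartheta)-a\,\mathcal C_-(\vartheta)=\mathcal T(\vartheta)+\mathcal F(\vartheta),\qquad\|\mathcal F(\vartheta)\|_\diamond\le C\eta.\tag{5}$$

All these maps are trigonometric polynomials of degree at most four in $\vartheta$. At $\vartheta=0$ the data do not interact with the helper. Thus $\mathcal C_\pm(0)=\mathrm{id}$ and $\mathcal F(0)=0$. Bernstein's inequality now gives $\|\mathcal F(\vartheta)\|_\diamond\le C\eta|\vartheta|$.

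**Step 4: Moving the sign into the angle.** The left side of (5) equals

$$\frac{1+a}{\Gamma_0}\mathcal C_+(\Gamma_0\vartheta)+\frac a{\Gamma_0}\mathcal C_-(-\Gamma_0\vartheta)+\Lambda_+\mathcal C_++\Lambda_-\mathcal C_-,\tag{6}$$

where

$$\Lambda_+f=(1+a)\int_0^\vartheta\big(f'(t)-f'(\Gamma_0t)\big)\,dt,\qquad \Lambda_-f=-a\int_0^\vartheta\big(f'(t)-f'(-\Gamma_0t)\big)\,dt.$$

The first two terms of (6) form a convex combination. On trigonometric polynomials of degree at most four, both functionals annihilate constants and satisfy $|\Lambda_\pm f|\le C\gamma\vartheta^2\|f\|_\infty$.

Interpolation at nine equally spaced angles $t_k$ therefore gives known real coefficients with

$$\Lambda_\pm f=\sum_kc_{\pm,k}f(t_k),\qquad\sum_kc_{\pm,k}=0,\qquad\sum_k|c_{\pm,k}|\le C\gamma\vartheta^2.$$

Each $\mathcal C_\pm(t_k)$ uses three calls. So (6) is a signed implementation of $\mathcal T(\vartheta)$ with weight at most $1+C\gamma\vartheta^2$ and defect at most $C\eta|\vartheta|$.

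**Conclusion.** Composing $m$ echoes with $\vartheta=\varphi/(2m)$ proves the first claim. For the second, take $m=1+\lfloor\gamma q\rfloor$ and use Step 1 for the initial preparation. ∎

### B.2 Proof of Proposition 1 (Mean estimation)

First take the $\ell_\infty$ norm and $d\le\epsilon^{-2}$. Let $a=\Pr[s=-1]$ for one cycle. Lemma 1 gives $a=O(\min\{1,\gamma q\})$.

**Step 1: The effect of a cycle.** Fix grid points $u$ and $u'=u+he_j$, with $h\ge0$. The pointer acts only as a control. Running a sampled circuit $\mathcal C$ and discarding its work qubits therefore multiplies the $(u',u)$ entry of the pointer's density matrix by a scalar of modulus at most one.

For the forward cycle, call this scalar $\kappa_{\mathcal C}$. It is computed by running $\mathcal C$ on the work qubits, with coupling $l$ replaced by

$$X\mapsto e^{\mathrm iG_l(u')}Xe^{-\mathrm iG_l(u)},$$

and taking the trace. Let $X_l$ be the operator just before this map. Then $\|X_l\|_1\le1$.

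Put $\Delta_l=G_l(u')-G_l(u)$, so that $\|\Delta_l\|\le2h$ by (3). The operators $G_l(u')$ and $G_l(u)$ commute, and all other operations preserve the trace. Consequently

$$\kappa_{\mathcal C}-1=\sum_l\operatorname{tr}\big[(e^{\mathrm i\Delta_l}-I)X_l\big].\tag{7}$$

**Step 2: Reversal.** In the reversed cycle, the operators $X_l$ with $l\le\tau$ are unchanged, and later couplings contribute nothing. Its scalar, averaged over $\tau$, thus satisfies

$$\kappa'_{\mathcal C}-1=\mathbb E_\tau\sum_l\operatorname{tr}\big[(e^{\mathrm ic_l\Delta_l}-I)X_l\big].$$

By (4), $\mathbb E_\tau c_l=((\ell-l)-(2\ell-l))/\ell=-1$, and $\sum_lc_l^2\le5\ell^2$. Expanding the exponentials to first order gives

$$\kappa'_{\mathcal C}-1=-(\kappa_{\mathcal C}-1)+O(\ell^2h^2).$$

Reversed cycles occur with probability $a$. The scalar $\kappa$ of a whole round therefore satisfies

$$\kappa-1=\mathbb E[s(\kappa_{\mathcal C}-1)]+O(a\ell^2h^2).\tag{8}$$

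**Step 3: Cancellation.** The gates are sampled independently. In $\Gamma\,\mathbb E[sX_l]$, each gate before coupling $l$ is replaced by its signed average, and each later gate contributes a factor one. By Lemma 1, this operator is within $O(\eta q)$ in trace norm of its ideal value. Equation (7) then gives

$$\Gamma\,\mathbb E[s(\kappa_{\mathcal C}-1)]=\kappa_{\rm ideal}-1+O(\eta q\ell h).$$

By (2) and Fact 3,

$$\kappa_{\rm ideal}=e^{\mathrm ih\mu_j}+O\big(\varepsilon_0+e(u)+e(u')\big),$$

where $e(u)=b^{-1}\mathbb E\big[v\,|\langle u,Y\rangle-[\langle u,Y\rangle]|\big]$ bounds the clipping error.

Put $\theta_j=\mu_j/\Gamma$. Since $1-1/\Gamma=2a$, we have $1+(e^{\mathrm ih\mu_j}-1)/\Gamma=e^{\mathrm ih\theta_j}+O(ah^2)$. Combining these estimates with (8) shows that in every round

$$|\kappa-e^{\mathrm ih\theta_j}|\le C\big(a\ell^2h^2+\eta q\ell h+\varepsilon_0+e(u)+e(u')\big).\tag{9}$$

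The known noise appears only at second order in $h$.

**Step 4: Readout.** Choose

$$k_0=\lceil C/\epsilon\rceil,\qquad \rho=\frac c{\sqrt{d\log(1/\varepsilon_0)}},\qquad K=\big\lceil C'(k_0/\rho+a\ell^2k_0^2)\big\rceil,\qquad M=\lfloor\rho K\rfloor,$$

where $C'$ is a large constant. A uniform grid point has independent centered coordinates, each in an interval of length $\rho$. Hoeffding's inequality gives $\mathbb E_ue(u)\le\varepsilon_0$.

For an integer $0\le k<k_0$, the expectation $\mathbb Ee^{\mathrm ik\hat\theta_j}$ is a sum of final density-matrix entries. The sum runs over the pairs $(u',u)$ in which $u'$ is $u$ shifted cyclically by $k$ places in coordinate $j$. Each entry is $M^{-d}$ times the product of the $K$ round scalars.

A fraction $k/M$ of the shifts wrap around. For the others, apply (9) with $h=k/K$ and telescope the product. This yields

$$\big|\mathbb Ee^{\mathrm ik(\hat\theta_j-\theta_j)}-1\big|\le\frac{2k}M+C\left(\frac{a\ell^2k^2}K+\eta q\ell k+K\varepsilon_0\right)\le\frac1{20}.$$

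The last inequality uses the hypothesis $\eta\le c\epsilon/(q\ell)$ and a sufficiently large exponent in $\varepsilon_0$.

If $x$ is farther than $2\pi/k_0$ from $2\pi\mathbb Z$, then $|k_0^{-1}\sum_{k<k_0}e^{\mathrm ikx}|\le1/2$. Averaging over $k$, and using $|\theta_j|\le1/4$, we obtain

$$\Pr\big[|\hat\theta_j-\theta_j|>2\pi/k_0\big]\le\tfrac1{10}.$$

Take coordinatewise medians over $O(\log(2d))$ runs and multiply by $4b\Gamma$. With high constant probability, the result is within $b\epsilon$ of $\mathbb E[vY]$.

**Step 5: Cost.** A run uses $O(K(q+\gamma q^2))$ calls. We have $a(q+\gamma q^2)=O(\gamma q^2)$ and $\sqrt d/\epsilon\le\epsilon^{-2}$. The total is therefore

$$\widetilde O\left(\frac{q\sqrt d}\epsilon+\frac{\gamma q^2}{\epsilon^2}\right)=\widetilde O(Q(b)).$$

**Step 6: The remaining cases.** Suppose $d>\epsilon^{-2}$. Sample a signed implementation of the preparation followed by $V$, and measure the projectors $P_\omega$. Record $\Gamma sY(\omega)$, where $\Gamma$ is the weight of this implementation, or zero if no $P_\omega$ occurs. The record is bounded by a constant. By (1), its mean is $\mu+O(\varepsilon_0+\eta q)$. Averaging $O(\epsilon^{-2}\log d)$ records suffices and costs $\widetilde O(Q(b))$ calls.

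For the $\ell_2$ norm, apply a Haar-random rotation to $Y$ and clip its coordinates to $[-R,R]$, where $R=C\sqrt{\log(d/\epsilon)/d}$. By concentration on the sphere, clipping changes $\mathbb E[vY]$ by at most $b\epsilon/100$ in expected $\ell_2$ norm. Markov's inequality bounds the change by $b\epsilon/2$ with probability $0.98$. Apply the $\ell_\infty$ estimator to the clipped vector divided by $R$, with accuracy $\epsilon/(2R\sqrt d)$. Then undo the scaling and the rotation. ∎

### B.3 Proof of Proposition 2 (CVaR subgradients)

**Step 1: The upper bound.** To compare $m=\mathbb Ev_t$ with $\beta$, start from the valid bound $b=1$. While $b\ge4\beta$, estimate $m$ within $b/10$. If the estimate exceeds $0.4b$, then $m>\beta$ and the comparison is finished. Otherwise $m\le b/2$, and we halve $b$. Once $b<4\beta$, estimate $m$ within $\beta\epsilon/10$.

After $O(\log(N/(\beta\epsilon)))$ comparisons, bisection gives $t$ with $|\mathbb Ev_t-\beta|\le\beta\epsilon/2$. The weights are nested, so $\mathbb E|v_t-v^\star|\le\beta\epsilon/2$. Estimate $\mathbb E[-v_tr]$ within $\beta\epsilon/2$, using $b=2\beta$. Each use of Proposition 1 costs $\widetilde O(Q(\beta))$ calls. This proves part 1.

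**Step 2: A hard family.** Let $k\le\min\{d/2,(3200\epsilon)^{-2}\}$ be a power of two. Put

$$\delta=400\epsilon\sqrt k\le\tfrac18,\qquad\delta'=\frac{2\delta}{1+\delta^2}\in[\delta,2\delta].$$

For $\theta\in\{\pm1\}^k$, use the following scenarios, all different from the string $0$:

* a null scenario with probability $1-\beta$ and zero returns;
* $2k$ auxiliary scenarios, each with probability $\beta/(4k)$;
* $2k$ hidden scenarios $(j,\pm)$, with probabilities

$$\frac\beta{4k}\cdot\frac{(1\pm\delta\theta_j)^2}{1+\delta^2}=\frac\beta{4k}(1\pm\delta'\theta_j).$$

The state $\psi_\theta$ is affine in $\theta$. It is prepared by the self-inverse unitary

$$U_\theta=I-(|0\rangle-|\psi_\theta\rangle)(\langle0|-\langle\psi_\theta|).$$

Since $\|\psi_\theta-\psi_{\theta'}\|\le\delta\sqrt{2\beta}$, any two of these unitaries are within $\lambda:=4\delta\sqrt\beta$ in operator norm.

Let $H$ be a $k\times k$ Hadamard matrix with rows $H_j$. Set $-r=(1,\pm H_j)$ on hidden scenarios and $-r=(1,0)$ on auxiliary scenarios, padded with zeros. For the $\ell_2$ problem, divide all returns by $\sqrt{k+1}$.

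Let $w$ hold only the first asset. Its tail consists of exactly the hidden and auxiliary scenarios. Before scaling, coordinates $2,\dots,k+1$ of $g(w)$ equal $\delta'H^\top\theta/(2k)$. In either norm, an $\epsilon$-accurate estimate determines $\theta$ within Euclidean distance $3\epsilon k/\delta\le\sqrt k/100$. Rounding recovers all but at most $k/100$ of the signs. The next three steps concern this recovery task.

**Step 3: The first term.** An ideal oracle can simulate the noisy one, so assume that calls are ideal and purify the algorithm. Fix $\theta^0$ and write $U_\theta=U_{\theta^0}+D_\theta$. The operator $D_\theta$ has degree two in $\theta$ and norm at most $\lambda$.

Expand the final state after $T$ calls. If $T\lambda\le ck$, the terms with more than $k/100$ factors $D_\theta$ have total norm at most

$$\sum_{i>k/100}\frac{(T\lambda)^i}{i!}\le\frac1{100}.$$

The other terms form a polynomial in $\theta$ of degree at most $k/50$. Its values lie in a fixed subspace of dimension at most $\sum_{i\le k/50}\binom ki\le2^{0.142k}$.

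Each output string is acceptable for at most $2^{0.081k}$ values of $\theta$. Project the final states onto the subspace, and bound each outcome probability by the trace of the projected measurement operator. The projected states then have average success probability at most $2^{(0.142+0.081-1)k}<0.59$.

The actual average success probability is at most $(\sqrt{0.59}+0.01)^2<2/3$. Hence $T=\Omega(k/\lambda)=\Omega(\sqrt{k/\beta}/\epsilon)$. The largest permitted $k$ gives the first term of $Q(\beta)$.

**Step 4: The noise term.** Take $k=1$. There are two oracles $U_\pm$ to distinguish, and $\lambda=\Theta(\epsilon\sqrt\beta)$. Put $\gamma'=\gamma/2$. If $\gamma'<\lambda$, the bound of Step 3 already dominates $\gamma/\lambda^2$. Assume therefore that $\lambda\le\gamma'$, and define

$$x=\lambda^2/\gamma',\qquad Z=\frac{(1-x)I-(1-\gamma')U_+^\dagger U_-}{\gamma'}.$$

Every eigenvalue $z$ of $U_+^\dagger U_-$ satisfies $|z|=1$ and $|1-z|\le\lambda$. Hence

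$$|1-x-(1-\gamma')z|^2\le(\gamma'-x)^2+\lambda^2\le\gamma'^2.$$

So $Z$ is a contraction. The isometries $J_+\phi=\phi\oplus0$ and $J_-\phi=Z\phi\oplus\sqrt{I-Z^\dagger Z}\,\phi$ satisfy $J_+^\dagger J_-=Z$.

Dilate the two noisy calls as

$$V_\pm\phi=\sqrt{1-\gamma'}\;U_\pm\phi\otimes|\mathrm{ok}\rangle+\sqrt{\gamma'}\;|\Phi\rangle\otimes J_\pm\phi.$$

Here $\Phi$ is maximally entangled between the register and the environment, and $J_\pm\phi$ is held by the environment. The two branches have orthogonal supports in the environment. Then

$$V_+^\dagger V_-=(1-\gamma')U_+^\dagger U_-+\gamma'Z=(1-x)I.$$

After $T$ calls, the two purified states of any algorithm have overlap $(1-x)^T$. Success with probability $2/3$ requires an overlap of at most $\sqrt{8/9}$. Thus $T\ge1/(18x)=\Omega(\gamma/(\beta\epsilon^2))$. Together with Step 3, this proves part 2.

**Step 5: Impossibility.** Keep $k=1$ and suppose that $\eta\ge2\lambda$. The channel $\mathcal N\circ\mathcal U_+$ is then a permitted realization of every call for both instances. No algorithm can distinguish them. This proves part 3. ∎

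### B.4 Proof of Proposition 3 (CVaR minimization)

We first obtain clean scenarios at logarithmic cost per scenario. We then combine them with logarithmically many accurate gradients.

**Step 1: Making $\psi$ an exact eigenvector.** Let $\mathcal R$ be the channel of the reflection about $\psi$. Since $\eta=0$, Lemma 1 gives

$$\mathcal R=(1+a)\mathcal R_+-a\mathcal R_-,\qquad a=O(1/m),$$

where each $\mathcal R_\pm$ uses $3m$ calls. Take $m$ larger than a suitable constant.

Ignoring the sign in Lemma 1 implements a controlled reflection with diamond error $O(1/m)$. Use it to test noisy preparations for $\psi$ until one passes. Each preparation has fidelity at least $3/4$. After $O(m)$ expected calls we therefore have a state $\rho_0$ of fidelity $1-O(1/m)$.

Now define

$$\rho_1=\frac{1-a}2\Big(\rho_0+(1+a)\sum_{k\ge0}a^k\mathcal R_+\mathcal R_-^k\rho_0\Big)=\frac{1-a}2(\mathrm{id}+\mathcal R)\sum_{k\ge0}a^k\mathcal R_-^k\rho_0 .$$

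The first expression is a convex combination that can be prepared with $O(m)$ expected calls. The second shows that $\rho_1$ commutes with the reflection and has fidelity $1-O(1/m)$. Each copy of $\rho_1$ can thus be regarded as $\psi$ with probability $1-O(1/m)$, and otherwise as a pure state $f\perp\psi$.

**Step 2: A reservoir of clean copies.** Start a reservoir with one copy of $\rho_1$. For each new copy, test whether it and the reservoir lie jointly in the symmetric subspace. Keep the new register if the test passes, and discard it otherwise.

Suppose that the reservoir is $\psi^{\otimes i}$. A new $\psi$ always passes. For a new $f$,

$$(I\otimes\langle f|)(I-P_{\rm sym})\,|\psi\rangle^{\otimes i}|f\rangle=\frac i{i+1}|\psi\rangle^{\otimes i}.$$

So with probability at least $1-2/(i+1)$, the copy is rejected and the reservoir is unchanged.

At each size $i$, the expected number of faulty copies is $O(1/m)$. The probability of any failure before size $T_0$ is therefore $O(\log T_0/m)$. Take $m=\lceil C\log T_0\rceil$ and cap the number of calls using Markov's inequality. Measuring the reservoir gives $T_0$ independent scenarios, up to total variation error $0.01$, for $O(T_0\log T_0)$ calls.

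**Step 3: One epoch.** Let $\mathcal X$ be the product of the simplex and $[-1,2]$, with points $x=(w,z)$. Define

$$A(\omega)=(-r(\omega),-1),\qquad F(x)=\beta z+\mathbb E\langle A,x\rangle_+.$$

Minimizing $F$ over $z$ gives $\beta\,\mathrm{CVaR}_\alpha(w)$. For a weight $v(\omega)\in\{0,1\}$, put

$$g_v=\beta e_z+\mathbb E[vA],\qquad D_v(y)=F(y)-\langle g_v,y\rangle=\mathbb E\big[\langle A,y\rangle_+-v\langle A,y\rangle\big].$$

The last integrand is nonnegative. Also put $v_x=\mathbf 1\{\langle A,x\rangle>0\}$, so that $D_{v_x}(x)=0$.

An epoch starts from an anchor $v$ and an estimate $\hat g$ with $\|\hat g-g_v\|_\infty\le\beta\epsilon$. Let $\nu=c\sqrt d$. Let $\pi_0$ be the probability measure on $\mathcal X$ with density proportional to $e^{-d\Psi}$, where $\Psi(w,z)=\sum_jw_j\ln w_j+z^2/2$.

For $t=1,\dots,T$, let $x_t$ be the mean of

$$\pi_t(dy)\propto\exp\Big(-\nu\sum_{i<t}h_i(y)-\nu\langle\hat g,y\rangle\Big)\pi_0(dy).$$

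Then take a fresh scenario $\omega_t$ and set

$$\xi_t=(v_{x_t}-v)(\omega_t)\,A(\omega_t),\qquad h_t(y)=\langle\hat g+\xi_t,y-x_t\rangle+\tfrac12\langle\xi_t,y-x_t\rangle_+ .$$

**Step 4: A potential bound.** Each $h_t$ is convex, and $\|\xi_t\|_\infty\le1$. By Fact 4, the centered variable $\zeta=\langle\xi_t,y-x_t\rangle$ has standard deviation $\sigma\le\sqrt{2/d}$ under $\pi_t$. If the constant in $\nu$ is small enough, Fact 4 also gives

$$\mathbb E_{\pi_t}e^{-\nu(\zeta+\zeta_+/2)}\le1-c\nu\sigma+C\nu^2\sigma^2\le1.$$

Let $Z_t=\mathbb E_{\pi_0}\exp(-\nu\sum_{i\le t}h_i)$. By the last bound and Jensen's inequality,

$$\frac{Z_t}{Z_{t-1}}=\frac{\mathbb E_{\pi_t}e^{-\nu(\zeta+\zeta_+/2)}}{\mathbb E_{\pi_t}e^{\nu\langle\hat g,y-x_t\rangle}}\le1.$$

Fix $y\in\mathcal X$. The set $y+(\mathcal X-y)/T$ has $\pi_0$-measure at least $T^{-d}e^{-d(\ln d+2)}$, and $\sum_th_t$ varies by $O(1)$ on it. Since $Z_T\le1$,

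$$-\sum_{t\le T}h_t(y)\le C\sqrt d\,\ln(dT).\tag{10}$$

**Step 5: Contraction.** Conditional on the past, $\mathbb E\xi_t=g_{v_{x_t}}-g_v$. By the definitions,

$$\langle g_{v_{x_t}},x_t-y\rangle=F(x_t)-F(y)+D_{v_{x_t}}(y).$$

Since $(v_{x_t}-v)\langle A,x_t\rangle\ge0$, we also have, at scenario $\omega_t$,

$$\langle\xi_t,y-x_t\rangle_+\le\langle A,y\rangle_+-v\langle A,y\rangle .$$

The right side has mean $D_v(y)$. The $\ell_1$ diameter of $\mathcal X$ is $5$, so the error in $\hat g$ contributes at most $5\beta\epsilon$ per round.

Choose $T=\widetilde O(\sqrt d/(\beta\epsilon))$ so that the right side of (10) is at most $T\beta\epsilon$. For a uniformly chosen iterate $x$, we obtain

$$\mathbb E\big[F(x)-F(y)+D_{v_x}(y)\big]\le\tfrac12D_v(y)+6\beta\epsilon.\tag{11}$$

**Step 6: The full algorithm.** Start with $v=0$ and run $J=\lceil\log_2(1/\epsilon)\rceil$ epochs, each time taking $v_x$ as the next anchor. Obtain $\hat g$ from Proposition 1 with $b=\min\{1,CJ\beta\}$.

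For the analysis, stop the run if an anchor has mass above $b$ or a gradient estimate fails. Count all later quantities as zero.

Apply (11) first to a point $y'$ whose last coordinate is $2$. For this point, $F(y')=2\beta$, $D_0(y')=0$ and $D_v(y')\ge\mathbb Ev$. Since $F\ge-\beta$ everywhere, induction shows that $D_v(y')$ has expectation at most $18\beta$ in every epoch. By Markov's inequality and a union bound, the run stops with probability at most $0.01$.

Next apply (11) to a minimizer $y^\star$ of $F$, for which $D_0(y^\star)\le2\beta$. After $J$ epochs, the expected excess of $F$ is at most $2^{1-J}\beta+12\beta\epsilon\le14\beta\epsilon$. Markov's inequality and a constant rescaling of $\epsilon$ give the required portfolio.

The $JT$ clean scenarios cost $\widetilde O(\sqrt d/(\beta\epsilon))$ calls, and the $J$ gradients cost $\widetilde O(Q(\beta))$. This proves the upper bound.

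**Step 7: The lower bound.** Use the distributions of Appendix B.3 with new returns. Take $2k$ assets, with any further assets duplicating one of them. Write $w=(w^+,w^-)$ and $x=H(w^+-w^-)$, so that $|x_j|\le1$.

Give hidden scenario $(j,\pm)$ the loss $(1\pm x_j)/2$. Give the auxiliary scenarios the losses $2\delta'(\pm x_j-k^{-1/2})$. On the simplex these are linear losses with $\|r\|_\infty\le1$.

We have $\Pr[L>0]\le\beta\le\Pr[L\ge0]$, so $z=0$ is optimal in the CVaR formula. Therefore

$$\mathrm{CVaR}_\alpha(w)=\frac14+\frac{\delta'}{4k}\sum_j\Big(\theta_jx_j+2\big(|x_j|-k^{-1/2}\big)_+\Big).$$

Each summand is minimized at $x_j^\star=-\theta_j/\sqrt k$. This point is feasible, because $\|H^{-1}x^\star\|_1\le\sqrt k\,\|H^{-1}x^\star\|_2=1$.

Each index with $\theta_jx_j\ge0$ adds at least $\delta'/(4k^{3/2})$ to the objective. An $\epsilon$-optimal portfolio thus has at most $k/100$ such indices. It solves the recovery task of Appendix B.3, and Steps 3 and 4 there give the bound $\Omega(Q(\beta))$. ∎
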